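# Privacy-Preserving Lattice Quantization of a Uniform Source: A (d+1)th-Power Law at High Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated learning (FL), a device often has to quantize its model update and protect it by differential privacy (DP) at the same time. Choosing its precision raises two questions: (i) how small the distortion can be, and (ii) how much one more bit is worth. Rounding suggests that a step size $h$ costs a distortion of order $h^2$. In this paper, we show that the optimal cost can be of smaller order. We consider a uniform source on $[0,1]^d$ with $d\ge2$ fixed, squared error, and pure local $\epsilon$-DP as $\epsilon\to\infty$. With unlimited precision, the minimum distortion is $(A+o(1))\rho^2$, where $\rho=(e^\epsilon-1)^{-1/(d+2)}$. Restricting the levels to a lattice of step $h$ adds $(B+o(1))\rho^{1-d}h^{d+1}$ when $e^{-\epsilon/(d+1)}\ll h\ll e^{-\epsilon/(d+2)}$. Both constants are explicit, and an explicit quantizer attains them. For wrap-around distortion and $d\in\{2,3\}$, the order $h^{d+1}$ holds on the uniform grid at every fixed $\epsilon>0$. We also prove a weaker lower bound for arbitrarily placed levels. It shows that $K$ levels can attain the minimum distortion asymptotically if and only if $Ke^{-d\epsilon/(d+2)}\to\infty$.

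## I. Introduction

Federated learning (FL) trains a shared model from updates that devices send to a fusion center. These updates must be short, and they should reveal little about local data. Nguyen et al. [1] address both requirements with a stochastic quantizer (SQ) designed to minimize squared error under a differential privacy (DP) constraint. Each coordinate is rounded at random to an adjacent point of a $b$-bit grid, whose normalized step is $h=1/(2^b-1)$. The distortion is of order $h^2$. This square law then enters the fusion weights and cluster sizes of devices with diverse precision.

Two features limit this design. First, its DP constraint compares only inputs in the same quantization interval. For $b\ge2$, the lowest level has positive probability on the first interval and zero probability on the second, so no finite privacy parameter covers all pairs of inputs. Second, coordinates are quantized separately.

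We therefore study the design problem of [1], with its uniform source and its grid, over all vector quantizers that protect every pair of inputs. Privacy then imposes a distortion floor, and the value of a bit is determined by how fast this floor is approached.

### A. Related Works

The closest result is due to Ghazi et al. [2]. For a finitely supported *scalar* source, they prove that a deterministic quantizer followed by randomized response minimizes distortion under local DP. Linear programs for optimal local mechanisms go back to Kairouz, Oh, and Viswanath [3]. We show that the structure found in [2] loses a constant factor for uniform vector sources at large $\epsilon$.

For vector inputs, private mean estimation with few bits is studied in [4]–[8]. The rule of favoring the $k$ closest codewords, which our quantizer adapts, is used by Isik et al. [6] on the sphere. Other schemes combine privacy noise with dithered rounding [9], [10], which contributes an error of order $h^2$. Without privacy, high-resolution distortion is described by Zador's formula [11]. To our knowledge, the optimal cost of a given lattice of levels under local DP has not been determined for $d\ge2$.

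Our proofs use several classical ideas. The linear program below is the relaxation of facility location [12]. The Fourier formula for the variance of lattice-point counts is Kendall's [13]. Its link with the Epstein zeta function is reviewed in [14], and its exceptional behavior for $d\equiv1\pmod4$ was found in [15]. The bound for arbitrary levels uses the positive-kernel argument of Cassels and Montgomery [16], which is applied to balls of a single radius in [17].

### B. Summary of Contributions

Our goal is to find how far the distortion of a private SQ can be reduced at a given precision. The source is uniform and $d\ge2$ is fixed, so $d$ is best viewed as the length of a block of coordinates.

- For large $\epsilon$ and lattice step $h\le\rho$, we determine the minimum distortion up to a relative error $O(\rho)$ and give an SQ that attains it (Theorem 1).
- We prove that the excess over unlimited precision scales as $h^{d+1}$, with a sharp constant, when $e^{-\epsilon/(d+1)}\ll h\ll e^{-\epsilon/(d+2)}$ (Theorem 2). For wrap-around distortion, we give a counterpart at fixed $\epsilon$, which covers every $\epsilon>0$ when $d\le3$ (Theorem 3).
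- For large $\epsilon$, we prove a lower bound for every placement of $K$ levels (Theorem 4). It identifies the number of bits needed to reach the floor. Its exponent does not match the one attained by lattices.

Section II presents the quantizer and its optimality. Section III analyzes the value of precision, and Section IV treats arbitrary levels. Section V concludes the paper.

*Notation*: $|x|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $|\nu|$ is the total mass of a measure $\nu$. $\mathcal B_r$ is the closed ball of radius $r$ about the origin, and $\omega$ is the volume of $\mathcal B_1$. $\Lambda$ is a fixed lattice of covolume one, with dual $\Lambda^*$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $d$ and $\Lambda$ unless stated otherwise. We write $a\ll b$ for $a/b\to0$, and $\hat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}dx$. We fix $\eta$ to be the convolution square of a smooth radial probability density supported in $\mathcal B_{1/2}$, and set $\eta_\sigma(x)=\sigma^{-d}\eta(x/\sigma)$. Thus $\eta\ge0$, $\hat\eta\ge0$, and $\eta(0)>0$.

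## II. Differentially Private Stochastic Quantization

This section states the design problem, reduces it to a linear program, and solves that program at high resolution.

### A. Differential Privacy

Let $X$ be uniform on $\mathcal X=[0,1]^d$. An SQ is a randomized map $\mathcal Q:\mathcal X\to\mathbb R^d$. Its possible outputs are its *levels*, and its distortion is $\mathbb E|\mathcal Q(X)-X|^2$. As in [1], it need not be unbiased.

**Definition 1** (Local $\epsilon$-DP). An SQ is $\epsilon$-DP if, for all $x,x'\in\mathcal X$ and all Borel sets $\mathcal S$,
$$\Pr[\mathcal Q(x)\in\mathcal S]\le e^\epsilon\Pr[\mathcal Q(x')\in\mathcal S].\tag{1}$$

**Definition 2.** For $h>0$, $D_h$ is the infimum of the distortion over $\epsilon$-DP SQs with levels in $h\Lambda$. $D_0$ is the infimum with unrestricted levels.

The grid of [1] corresponds to $\Lambda=\mathbb Z^d$ and $h=1/(2^b-1)$. Levels outside the cube do not help in this case, because projection onto $\mathcal X$ preserves both (1) and the grid and does not increase the error.

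### B. Linear Programming Formulation

Define
$$\lambda=e^\epsilon-1,\qquad \rho=\lambda^{-1/(d+2)},\qquad \tau=h/\rho,\qquad v(y)=\mathbb E|X-y|^2=\frac d{12}+\Big|y-\frac12\mathbf 1\Big|^2.$$
We measure lengths in units of $\rho$, and put $\Omega=\rho^{-1}\mathcal X$ and $g(y)=v(\rho y)$.

An *allocation* consists of a finite measure $\nu$ on $\mathbb R^d$ and a measurable function $u(x,y)\in[0,1]$ such that $\int u(x,y)\,\nu(dy)=1$ for every $x\in\Omega$. Its cost is
$$J=\rho^d\int\Big[g(y)+\int_\Omega u(x,y)|x-y|^2dx\Big]\nu(dy).\tag{2}$$

**Lemma 1.** (a) Given an allocation, map the input $\rho x$ to $\rho y$, where $y$ has distribution $(1+\lambda u(x,y))\nu(dy)/(\lambda+|\nu|)$. This SQ is $\epsilon$-DP and has distortion at most $\rho^2J$.

(b) Every $\epsilon$-DP SQ with distortion $D<d/12$ yields an allocation, with $\nu$ carried by its rescaled levels, such that $D\ge(1-12D/d)\rho^2J$.

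*Proof:* See Appendix A. ∎

The term $g(y)$ in (2) is the price of privacy. A level that serves some inputs must occasionally be reported for all inputs.

### C. Quantizer Design

Let $s_j(x)$ be the squared distance from $x$ to its $j$th nearest point of $\tau\Lambda$. Let $U$ be uniform on a fundamental cell of $\tau\Lambda$, and put $m_j=\mathbb E\,s_j(U)$. For $t\ge0$, define
$$G_\tau(t)=\tau^d\sum_{j\ge1}(t-m_j)_+,\qquad G_0(t)=\int(t-|z|^2)_+dz=\frac{2\omega}{d+2}\,t^{1+d/2}.\tag{3}$$
For $\gamma>0$, let $\Phi_\tau(\gamma)$ be the solution $t$ of the water-filling equation $G_\tau(t)=\gamma$. For $\tau>0$, let $k_\tau(\gamma)$ be the number of indices $j$ with $m_j<\Phi_\tau(\gamma)$. For $\tau=0$, we have $\Phi_0(v(x))=r(x)^2$, where
$$r(x)=\Big(\frac{(d+2)\,v(x)}{2\omega}\Big)^{1/(d+2)}.\tag{4}$$

Tile $\mathbb R^d$ by translates of a half-open fundamental parallelepiped of $\tau\Lambda$. In every cell that meets $\Omega$, choose a point of $\Omega$. Let $\bar g(x)$ be the value of $g$ at the point chosen in the cell of $x$.

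> **Algorithm 1: Private Quantization to the Nearest Levels**
>
> **Input:** $\rho x\in\mathcal X$, $\epsilon>0$, $h>0$.
>
> 1. For each $x'\in\Omega$, let $p(\cdot|x')$ be uniform on the $k_\tau(\bar g(x'))$ points of $\tau\Lambda$ nearest to $x'$, with ties broken in a fixed order.
> 2. Set $\nu(\{y\})=\max_{x'\in\Omega}p(y|x')$. Steps 1 and 2 do not depend on the input vector.
> 3. With probability $\lambda/(\lambda+|\nu|)$, draw $y$ from $p(\cdot|x)$. Otherwise, draw $y$ from $\nu/|\nu|$.
>
> **Output:** $\rho y$.

Algorithm 1 is $\epsilon$-DP by Lemma 1(a), applied with $u(x,y)=p(y|x)/\nu(\{y\})$. It uses no shared randomness.

**Theorem 1.** Let $d\ge2$. For all sufficiently large $\epsilon$, uniformly in $0\le h\le\rho$,
$$D_h=\rho^2\,\mathbb E\,\Phi_\tau(v(X))+O(\rho^3).\tag{5}$$
For $h>0$, the distortion of Algorithm 1 satisfies the same formula. In particular, $D_0=A\rho^2+O(\rho^3)$, where $A=\mathbb E\,r(X)^2$.

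*Proof:* See Appendix B. ∎

*Remark 1.* The converse in Appendix B also holds for $d=1$. If the coordinates are quantized independently by scalar SQs, their least privacy parameters add, so one of these SQs is $(\epsilon/d)$-DP. For large $\epsilon$, every such design therefore has distortion at least $ce^{-2\epsilon/(3d)}$, whatever its precision. Theorem 1 improves this exponent by the factor $3d/(d+2)$ and shows that no further improvement is possible.

## III. Quantization Distortion Analysis

We now compute the excess $D_h-D_0$, first for large $\epsilon$ and then in a periodic example with fixed $\epsilon$.

### A. The Value of Precision

Define the bounded, uniformly continuous function
$$W(t)=\sum_{\xi\in\Lambda^*\setminus\{0\}}\frac{\cos^2\big(2\pi t|\xi|-(d+1)\pi/4\big)}{|\xi|^{d+1}}.\tag{6}$$
The following lemma is the main estimate of this section.

**Lemma 2.** Let $d\ge2$. Then $G_\tau\le G_0$. As $\tau\to0$, uniformly for $t$ in compact subsets of $(0,\infty)$,
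$$G_0(t)-G_\tau(t)=\frac{\sqrt t\;\tau^{d+1}}{\pi^2d\,\omega}\Big(W(\sqrt t/\tau)+o(1)\Big).\tag{7}$$

*Proof:* See Appendix C. ∎

**Theorem 2.** Let $d\ge2$, and define
$$B=\frac{\mathbb E\,r(X)^{1-d}}{2\pi^2d\,\omega^2}\sum_{\xi\in\Lambda^*\setminus\{0\}}|\xi|^{-d-1}.$$
For all sufficiently large $\epsilon$ and all $0<h\le\rho$,
$$D_h-D_0=(B+o(1))\,\rho^{1-d}h^{d+1}+O(\rho^3),\tag{8}$$
where the $o(1)$ term depends only on $\tau$, $d$, and $\Lambda$, and vanishes as $\tau\to0$. Consequently, as $\epsilon\to\infty$,
$$D_h-D_0\sim B\rho^{1-d}h^{d+1}\qquad\text{if}\qquad e^{-\epsilon/(d+1)}\ll h\ll e^{-\epsilon/(d+2)}.\tag{9}$$

*Proof:* Fix $x\in\mathcal X$, and write $r=r(x)$ and $t=\Phi_\tau(v(x))$. By Lemma 2 and (17) in Appendix B, $r^2\le t\le C$. Since $G_\tau(t)=v(x)=G_0(r^2)$,
$$G_0(t)-G_0(r^2)=G_0(t)-G_\tau(t).$$
Lemma 2 first gives $t-r^2=O(\tau^{d+1})$. Using $G_0'(r^2)=\omega r^d$ and the uniform continuity of $W$, we then obtain, uniformly in $x$,
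$$t-r^2=\frac{r^{1-d}\,\tau^{d+1}}{\pi^2d\,\omega^2}\big(W(r/\tau)+o(1)\big).$$
The random variable $r(X)$ has a density and is bounded away from zero. By the Riemann–Lebesgue lemma, each squared cosine in (6) may be replaced by $1/2$ in the limit of the expectation. The series converges uniformly, so (5) gives (8). In the range (9), we have $\tau\to0$ and $\rho\ll\tau^{d+1}$, so the last term of (8) is negligible. ∎

*Remark 2.* On the grid of [1], the value of a bit changes at $h\approx\rho$. No SQ has lower distortion than nearest-level rounding, and applying randomized response to the nearest level gives
$$\frac{dh^2}{12}\le D_h\le\frac{dh^2}{12}+\frac{d\,2^{bd}}{3\lambda}=\frac{dh^2}{12}\big(1+O(\tau^{-d-2})\big).$$
Hence the square law is correct for $h\gg\rho$. In the range (9), one more bit per coordinate divides the excess distortion by $2^{d+1}$ asymptotically. By comparison, rounding an unquantized mechanism with subtractive dither adds exactly $dh^2/12$. This exceeds the optimal excess by a factor of order $(\rho/h)^{d-1}$.

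The reason is that Algorithm 1 already spreads its output over a ball containing many levels. The lattice matters only through the fluctuation in the number of levels in that ball, and the loss is quadratic in this fluctuation. Accordingly, $B$ involves the Epstein zeta function of $\Lambda^*$ instead of the second moment of the Voronoi cell.

### B. An Example with a Fixed Privacy Level

The error $O(\rho^3)$ comes from the boundary of the cube and the variation of $v$. Both disappear if opposite faces are identified. Let $\widetilde D_h$ and $\widetilde D_0$ be the quantities of Definition 2 for the uniform source on $\mathbb R^d/\mathbb Z^d$, with squared wrap-around distance, $\Lambda=\mathbb Z^d$, and $1/h\in\mathbb N$.

**Theorem 3.** Fix $d\ge2$ and $\epsilon>0$, and let $r>0$ solve $r^2+\lambda G_0(r^2)=d/12$. Suppose that $r<1/2$. This holds for every $\epsilon>0$ if $d\le3$, and for all large $\epsilon$ otherwise. Then $\widetilde D_0=r^2$, and as $h\to0$,
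$$\widetilde D_h-\widetilde D_0=\frac{\lambda r\,h^{d+1}}{\pi^2d\,\omega\,(1+\lambda\omega r^d)}\big(W(r/h)+o(1)\big).\tag{10}$$
If $d\not\equiv1\pmod4$, then $\inf W>0$, so the excess is of exact order $h^{d+1}$.

*Proof:* See Appendix D. ∎

## IV. A Lower Bound for Arbitrary Levels

A designer might hope to remove the excess by moving the levels off a lattice. This section limits what can be gained in that way. For $u\in[0,1]$ and $q\in\mathbb R$, define
$$\ell(u,q)=uq+(-q)_+=\big|u-\mathbb 1_{\{q<0\}}\big|\,|q|.\tag{11}$$
With $q=|x-y|^2-1$, this measures how far an allocation is from letting each level serve exactly its unit ball. The next lemma shows that finitely many levels cannot come arbitrarily close to doing so.

**Lemma 3.** Let $d\ge2$. Let $\nu$ be a finitely supported measure with $\nu(\mathcal B_8)\le M$ and at most $n$ atoms in $\mathcal B_8$, where $n\ge1$. Suppose that $0\le u\le1$ and $\int u(x,y)\nu(dy)=1$ for all $x\in\mathcal B_6$. Then
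$$\mathcal E_0:=\int\!\!\int_{\mathcal B_6}\ell\big(u(x,y),|x-y|^2-1\big)\,dx\,\nu(dy)\ge c\,n^{-\frac{d+3}{d-1}},\tag{12}$$
where $c$ depends only on $d$ and $M$.

*Proof:* See Appendix E. ∎

**Theorem 4.** Let $d\ge2$. For all sufficiently large $\epsilon$ and all $\kappa\ge1$, every $\epsilon$-DP SQ with at most $\kappa\rho^{-d}$ levels has distortion
$$D\ge D_0+\rho^2\Big(c\,\kappa^{-\frac{d+3}{d-1}}-C\rho\Big).\tag{13}$$

*Proof:* See Appendix F. ∎

For $\kappa$ above a constant, Theorem 2 shows that a uniform grid with at most $\kappa\rho^{-d}$ levels attains
$$D\le D_0+C\rho^2\big(\kappa^{-\frac{d+1}d}+\rho\big).\tag{14}$$
In terms of the equivalent step $\kappa^{-1/d}$, the exponents in (14) and (13) are $d+1$ and $d+4+4/(d-1)$. We do not close this gap. The two bounds nevertheless determine when the floor can be reached.

**Corollary 1.** Fix $d\ge2$ and let $\epsilon\to\infty$.

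(a) Distortion $(1+o(1))D_0$ is attainable with $K=K(\epsilon)$ levels if and only if $Ke^{-d\epsilon/(d+2)}\to\infty$.

(b) For all large $\epsilon$, every deterministic quantizer followed by $\epsilon$-DP randomized response on its levels has distortion at least $(1+c)D_0$.

*Proof:* Part (a) follows from (13), (14), and $D_0\sim A\rho^2$. In part (b), each of the $K$ levels is reported with probability at least $1/(\lambda+K)$ for every input. Hence $D\ge\frac d{12}\frac K{\lambda+K}$. If $D\le2D_0$, this forces $K\le C\lambda\rho^2=C\rho^{-d}$, and (13) applies with a constant $\kappa$. ∎

Thus the precision needed to reach the floor is $\frac{\epsilon\log_2e}{d+2}$ bits per coordinate, plus a term that may grow arbitrarily slowly. Part (b) shows that the scalar optimality theorem of [2] does not extend to vectors.

## V. Conclusion

We solved, at high resolution, the minimum-distortion design problem of [1] for a uniform vector source when all pairs of inputs are protected. Privacy imposes an explicit distortion floor. In the range (9), the optimal lattice quantizer approaches that floor as $h^{d+1}$, whereas dithered rounding approaches it as $h^2$. No placement of the levels lowers the bit threshold for reaching the floor.

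These results concern the distortion of one update in a fixed dimension. They do not address the convergence of training or small $\epsilon$ on the cube, and they leave the exact exponent for arbitrary levels undetermined.

## Appendix A: Proof of Lemma 1

In part (a), every output distribution lies between $\nu/(\lambda+|\nu|)$ and $e^\epsilon$ times this measure, which gives (1). Since $\lambda\rho^{d+2}=1$, the distortion is
$$\frac1{\lambda+|\nu|}\int\Big[g(y)+\lambda\rho^{d+2}\int_\Omega u(x,y)|x-y|^2dx\Big]\nu(dy)=\frac{\lambda}{\lambda+|\nu|}\,\rho^2J.\tag{15}$$

For part (b), let $P_x$ be the rescaled output distribution for the input $\rho x$. By (1), these distributions have jointly measurable densities $p(x,y)$ with respect to one of them, $P_{x_0}$. Let $p_*(y)=\operatorname{ess\,inf}_xp(x,y)$. By (1) and Fubini's theorem, $p_*\le p\le e^\epsilon p_*$ almost everywhere.

Put $\mu=p_*P_{x_0}$. Then $P_x=(1+\lambda u(x,\cdot))\mu$ for almost every $x$, with $0\le u\le1$. On the exceptional null set, copy $u(x,\cdot)$ from a nonexceptional input. We have $\lambda\int u\,d\mu=1-|\mu|$, and $D\ge|\mu|d/12$ because $g\ge d/12$. Thus $|\mu|<1$, and $\nu=\lambda\mu/(1-|\mu|)$ defines an allocation. Equation (15) gives $D=(1-|\mu|)\rho^2J$, which completes the proof.

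## Appendix B: Proof of Theorem 1

*Preliminary bounds.* Let $0<\tau\le1$. A comparison of volumes shows that if a ball of radius $R$ contains $n$ points of $\tau\Lambda$, then $\omega(R-C\tau)_+^d\le n\tau^d\le\omega(R+C\tau)^d$. Therefore, uniformly in $j$ and $x$,
$$\sqrt{s_j(x)}=(j\tau^d/\omega)^{1/d}+O(\tau).\tag{16}$$
For $\gamma\in[d/24,d]$, it follows that
$$\Phi_\tau(\gamma)\le C,\qquad c\le\tau^dk_\tau(\gamma)\le C.\tag{17}$$
Indeed, $j=\lceil\tau^{-d}\rceil$ satisfies $m_j\le C$ and $G_\tau(m_j+\gamma)\ge\gamma$, which bounds $\Phi_\tau$. The lower bound on $k_\tau$ follows from $\gamma\le\tau^dk_\tau\Phi_\tau$. The upper bound follows from (16) and $m_{k_\tau}<\Phi_\tau$.

The function $f=1/(\tau^dk_\tau)$ is thus bounded and nonincreasing on $[d/24,d]$. It is the derivative of $\Phi_\tau$ almost everywhere, so $\Phi_\tau$ is $C$-Lipschitz there. Moreover, $g$ is $C\rho$-Lipschitz within bounded distance of $\Omega$. A layer of bounded width around $\partial\Omega$ has volume $O(\rho^{1-d})$.

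*Achievability.* In Algorithm 1, $p(y|x)>0$ implies $|x-y|\le C$, by (16) and (17). Hence $\nu$ is supported within distance $C$ of $\Omega$, and $\nu(\{y\})\le\tau^df(g(y)-C\rho)$. Comparing the sum over $y$ with an integral gives
$$\rho^d\int g\,d\nu\le\mathbb E\big[v(X)f(v(X)-C\rho)\big]+O(\rho).$$
The density of $|X-\frac12\mathbf 1|^2$ at $s$ is at most $\frac d2\omega s^{d/2-1}$, so $v(X)$ has a bounded density when $d\ge2$. Since $f$ is bounded and monotone,
$$\mathbb E\big[f(v(X)-C\rho)-f(v(X)+C\rho)\big]=O(\rho).$$
As $\bar g=g+O(\rho)$, we conclude that $\rho^d\int g\,d\nu\le\rho^d\int_\Omega\bar gf(\bar g)\,dx+O(\rho)$.

On a cell contained in $\Omega$, the integer $k=k_\tau(\bar g)$ is constant. The average of $\sum_yp(y|x)|x-y|^2$ over that cell is $k^{-1}\sum_{j\le k}m_j$. By (3),
$$\bar gf(\bar g)+\frac1k\sum_{j\le k}m_j=\Phi_\tau(\bar g).$$
The remaining cells contribute $O(\rho)$ to $J$. Therefore $J\le\mathbb E\Phi_\tau(v(X))+O(\rho)$, and Lemma 1(a) gives the upper bound for $h>0$.

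By (16) and convergence of Riemann sums, $G_\tau\to G_0$, and hence $\Phi_\tau\to\Phi_0$, as $\tau\to0$. The error term is uniform in $\tau$, and $D_0\le D_h$. The upper bound thus also holds for $h=0$.

*Converse.* Suppose that a bounded function $\psi$ satisfies
$$\int_\Omega\big(\psi(x)-|x-y|^2\big)_+dx\le g(y)\quad\text{for every permitted level }y.\tag{18}$$
Since $0\le u\le1$, the bracket in (2) is then at least $\int_\Omega u(x,y)\psi(x)dx$. Integrating against $\nu$ shows that every allocation has $J\ge\rho^d\int_\Omega\psi$.

To construct $\psi$, set $m_0=s_0=0$. Let $\Psi(x,t)$ be piecewise linear in $t$, with $\Psi(x,m_j)=s_j(x)$. This is consistent, because $m_j=m_{j+1}$ forces $s_j\equiv s_{j+1}$ by continuity. The function $\Psi$ is periodic in $x$ and nondecreasing in $t$. It satisfies $\mathbb E\Psi(U,t)=t$ and, by (16), $\Psi(x,t)\le2t+C$.

If $m_k\le t\le m_{k+1}$, then $s_k\le\Psi(\cdot,t)\le s_{k+1}$. By periodicity, every $y\in\tau\Lambda$ therefore satisfies
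$$\int_{\mathbb R^d}\big(\Psi(x,t)-|x-y|^2\big)_+dx=\tau^d\,\mathbb E\sum_{j=1}^k\big(\Psi(U,t)-s_j(U)\big)=G_\tau(t).\tag{19}$$
For $\tau=0$, take $\Psi(x,t)=t$ and $\bar g=g$. The left-hand side of (19) then equals $G_0(t)$ for every $y$.

Now let $\psi(x)=\Psi\big(x,\Phi_\tau(\bar g(x)-C_1\rho)\big)$. Only points with $|x-y|\le C$ contribute to (18), where $C$ does not depend on $C_1$. For a sufficiently large constant $C_1$, these points satisfy $\bar g(x)-C_1\rho\le g(y)$. By monotonicity and (19), the left-hand side of (18) is at most $G_\tau(\Phi_\tau(g(y)))=g(y)$.

Averaging $\psi$ cell by cell gives $J\ge\mathbb E\Phi_\tau(v(X))-O(\rho)$. Only SQs with $D=O(\rho^2)$ need to be considered, and for these Lemma 1(b) completes the proof.

## Appendix C: Proof of Lemma 2

Constants in this appendix may depend on the compact set under consideration. Define
$$V(s)=\omega s^{d/2},\qquad N(s)=\tau^d\,\#\{j\ge1:s_j(U)\le s\},\qquad Z(s)=N(s)-V(s).$$
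Then $\mathbb EZ(s)=0$. The volume comparison in Appendix B gives $|Z(s)|\le C\tau(1+s)^{(d-1)/2}$ for all $s\ge0$.

*Lattice-point estimates.* Put $\delta=\tau^{2d/(d+1)}$, and note that $\delta=o(\tau)$ because $d\ge2$. For $s$ and $s_0$ in a compact subset of $(0,\infty)$, we have
$$\mathbb EZ(s)^2=\pi^{-2}s^{(d-1)/2}\tau^{d+1}\big(W(\sqrt s/\tau)+O(\tau)\big),\tag{20a}$$
$$\mathbb E\big(Z(s)-Z(s_0)\big)^2\le C\tau^d|s-s_0|,\tag{20b}$$
$$|Z(s)|\le C_2\delta.\tag{20c}$$
These estimates are classical, and we recall their proofs. With $R=\sqrt s$, the nonconstant Fourier coefficients of $Z(s)$, as a periodic function of $U$, are $\widehat{\mathbb 1_{\mathcal B_R}}(\xi/\tau)$ for $\xi\in\Lambda^*\setminus\{0\}$. The Bessel asymptotics [18] give, for $|\xi|\ge c$,
$$\widehat{\mathbb 1_{\mathcal B_R}}(\xi)=\frac{R^{(d-1)/2}}{\pi|\xi|^{(d+1)/2}}\Big[\cos\Big(2\pi R|\xi|-\frac{(d+1)\pi}4\Big)+O(|\xi|^{-1})\Big].$$
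The derivative in $R$ is the Fourier transform of the sphere, which is $O(|\xi|^{-(d-1)/2})$. Parseval's identity gives (20a). It also bounds the left-hand side of (20b) by
$$C\tau^{d+1}\sum_{\xi\ne0}|\xi|^{-d-1}\min\big\{1,|\xi|^2|s-s_0|^2/\tau^2\big\}\le C\tau^d|s-s_0|.$$
For (20c), place $\mathbb 1_{\mathcal B_R}$ between the two functions $\mathbb 1_{\mathcal B_{R\pm\delta}}*\eta_\delta$. Poisson summation gives $|Z(s)|\le C(\delta+\tau^d\delta^{-(d-1)/2})=2C\delta$.

*Reduction to a variance.* For $a\ge0$, define
$$S_\tau(a)=\int_0^\infty\mathbb E\big(a-N(s)\big)_+ds,\qquad S_0(a)=\int_0^\infty\big(a-V(s)\big)_+ds,\qquad \Xi=S_\tau-S_0.$$
Write $w=a-V(s)$. For $w>0$, we have $(w-Z)_+-w=(Z-w)_+-Z$. Since $\mathbb EZ=0$, it follows that
$$\Xi(a)=\int_0^\infty\mathbb E\big(Z(s)\operatorname{sgn}w-|w|\big)_+ds\ge0.\tag{21}$$
We claim that, uniformly for $s_0$ in compact subsets of $(0,\infty)$,
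$$\Xi(V(s_0))=\frac{\mathbb EZ(s_0)^2}{2V'(s_0)}+o(\tau^{d+1}).\tag{22}$$

Take $a=V(s_0)$. The integrand in (21) vanishes unless $|w|\le|Z(s)|$. Outside $[s_0/2,2s_0]$, we have $|w|\ge c(1+s)^{d/2}$, which exceeds $|Z(s)|$ for small $\tau$. By (20c), we may therefore restrict the integral to $|w|\le2C_2\delta$. On this range, $|ds/dw|=(1+O(\delta))/V'(s_0)$.

Let $Z_0=Z(s_0)$ and $Y=Z(s)-Z_0$. For $0<\theta<1/2$, put $H=(|Y|-\theta|w|)_+$. Subadditivity of the positive part gives
$$\big(Z_0\operatorname{sgn}w-(1+\theta)|w|\big)_+-H\le\big(Z(s)\operatorname{sgn}w-|w|\big)_+\le\big(Z_0\operatorname{sgn}w-(1-\theta)|w|\big)_++H.$$
By (20b), for $w\ne0$,
$$\mathbb EH\le\frac{\mathbb EY^2}{4\theta|w|}\le\frac{C\tau^d}\theta.$$
Since $|Z_0|\le C_2\delta$, the integral of $(Z_0\operatorname{sgn}w-(1\pm\theta)|w|)_+$ over $|w|\le2C_2\delta$ equals $Z_0^2/(2(1\pm\theta))$. Hence
$$V'(s_0)\,\Xi(a)=\tfrac12\mathbb EZ_0^2+O\big((\theta+\delta)\tau^{d+1}+\delta\tau^d/\theta\big).$$
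Choosing $\theta=\sqrt{\delta/\tau}\to0$ proves (22).

*Passage to $G_\tau$.* The function $S_\tau$ is piecewise linear, with $S_\tau(k\tau^d)=\tau^d\sum_{j\le k}m_j$. Also, $S_0'=V^{-1}$. Thus $G_\tau(t)=\max_{a\ge0}\{at-S_\tau(a)\}$, including for $\tau=0$, and
$$G_0(t)-G_\tau(t)=\min_{a\ge0}\Big\{\int_{V(t)}^a\big(V^{-1}(a')-t\big)da'+\Xi(a)\Big\}.\tag{23}$$
Both terms are nonnegative, so $G_\tau\le G_0$. The choice $a=V(t)$ bounds (23) above by $\Xi(V(t))=O(\tau^{d+1})$.

The integral in (23) is at least $c\min\{1,|a-V(t)|^2\}$. A minimizer therefore satisfies $|a-V(t)|=O(\tau^{(d+1)/2})$, which is $o(\tau)$ because $d\ge2$. By (20a), (22), and the uniform continuity of $W$, this minimizer has $\Xi(a)=\Xi(V(t))+o(\tau^{d+1})$. Hence (23) equals $\Xi(V(t))+o(\tau^{d+1})$. Substituting (20a) and $2V'(t)=d\omega t^{d/2-1}$ into (22) completes the proof.

## Appendix D: Proof of Theorem 3

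No rescaling is needed here, so we use $G_\tau$ and $\Psi$ with $\tau=h$. Constants may depend on $\epsilon$. Let $t$ solve
$$t+\lambda G_h(t)=d/12.\tag{24}$$
Then $r^2\le t\le d/12$, and
$$(t-r^2)+\lambda\big(G_0(t)-G_0(r^2)\big)=\lambda\big(G_0(t)-G_h(t)\big).$$
As in the proof of Theorem 2, Lemma 2 shows that $t-r^2$ equals the right-hand side of (10). It remains to prove that $\widetilde D_h=t$ for small $h$, including $h=0$.

Let $\psi=\Psi(\cdot,t)$. By (16) and $r<1/2$, we have $\psi<1/4$ for small $h$, so (19) also holds on the torus. As in Appendix A, write an arbitrary $\epsilon$-DP SQ as $P_x=(1+\lambda u(x,\cdot))\mu$. The mean squared wrap-around distance from any point is $d/12$. The distortion therefore satisfies
$$D-t=\iint(1+\lambda u)\big(|x-y|^2-\psi(x)\big)dx\,\mu(dy)\ge|\mu|\Big(\frac d{12}-t-\lambda G_h(t)\Big)=0.$$

Conversely, for $h>0$, let $k=\#\{j\ge1:m_j<t\}$. For small $h$, the $k$ nearest lattice points lie at distance less than $1/2$ from the input. Give these levels weight $e^\epsilon$ and all other levels weight one. By (24), the distortion is
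$$\frac{h^{-d}d/12+\lambda\sum_{j\le k}m_j}{h^{-d}+\lambda k}=t.$$
Letting $h\to0$ also gives $\widetilde D_0\le r^2$.

Finally, (6) contains terms with $|\xi|=1$ and $|\xi|=2$. Put $\beta=(d+1)\pi/4$. The periodic functions $\cos(\theta-\beta)$ and $\cos(2\theta-\beta)$ have a common zero only if $\beta\equiv\pi/2\pmod\pi$, that is, only if $d\equiv1\pmod4$. In all other dimensions $\inf W>0$, which completes the proof.

## Appendix E: Proof of Lemma 3

Constants in this appendix may depend on $M$.

*A test function.* For $0<\sigma\le1$, we first construct a smooth real function $\phi_\sigma$, supported in $\mathcal B_4$, such that
$$\Big|\int\phi_\sigma\Big|\le C,\qquad \phi_\sigma*\mathbb 1_{\mathcal B_1}\ge\eta_\sigma-C\sigma^{-(d+1)/2},\tag{25a}$$
$$(1+\sigma^2|\xi|^2)\,|\hat\phi_\sigma(\xi)|^2\le C\sigma^{-d-1}\hat\eta_\sigma(\xi).\tag{25b}$$
Call a smooth function a *symbol of order $p$* if its derivatives of each order $j$ are $O(|\xi|^{p-j})$ for $|\xi|\ge1$. We use three standard facts about Hankel functions [18, Ch. VII] and oscillatory integrals [19, Chs. VIII–IX].

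1. For $|\xi|\ge1$, we have $\widehat{\mathbb 1_{\mathcal B_1}}(\xi)=\operatorname{Re}[\alpha(\xi)e^{2\pi i|\xi|}]$, where $\alpha(\xi)=|\xi|^{-d/2}H^{(1)}_{d/2}(2\pi|\xi|)e^{-2\pi i|\xi|}$. The function $\alpha$ is a symbol of order $-(d+1)/2$, and $|\alpha(\xi)|\ge c|\xi|^{-(d+1)/2}$.
2. If $m$ is a symbol that vanishes near the origin, the inverse Fourier transform of $me^{\pm2\pi i|\xi|}$ agrees with a Schwartz function on $|x|\ge3/2$. This follows by integration by parts.
3. If $m$ is a symbol of order zero supported in $R/2\le|\xi|\le2R$, with $R\ge1$, the inverse Fourier transform of $me^{\pm4\pi i|\xi|}$ is uniformly $O(R^{(d+1)/2})$. The constant is controlled by finitely many symbol bounds. This is the dispersive estimate for the wave equation.

Let $\chi$ be smooth, real, and radial, equal to zero on $\mathcal B_1$ and to one outside $\mathcal B_2$. Define a real tempered distribution $T$ by $\hat T=2\chi\operatorname{Re}[e^{-2\pi i|\xi|}/\alpha]$. The identity $2\operatorname{Re}(1/z)\operatorname{Re}z=1+\operatorname{Re}(z/\bar z)$ gives
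$$\hat T\;\widehat{\mathbb 1_{\mathcal B_1}}=1-(1-\chi)+\chi\operatorname{Re}\big[(\alpha/\bar\alpha)e^{4\pi i|\xi|}\big].$$
Multiply by $\hat\eta_\sigma$ and invert the Fourier transform. The first term gives $\eta_\sigma$, and the second gives $O(1)$. Split the third term smoothly over dyadic radii $R\ge1$. By fact 3 and the rapid decay of $\hat\eta$ and its derivatives, its contribution is at most
$$C\sum_RR^{(d+1)/2}(1+\sigma R)^{-d-1}\le C\sigma^{-(d+1)/2}.$$

Let $T_0$ be $T$ multiplied by a smooth real cutoff that is supported in $\mathcal B_3$ and equals one on $\mathcal B_2$. By fact 2, $T-T_0$ is a Schwartz function. Thus replacing $T$ by $T_0$ changes $T*\eta_\sigma*\mathbb 1_{\mathcal B_1}$ by $O(1)$, and $|\hat T_0(\xi)|\le C(1+|\xi|)^{(d+1)/2}$. The function $\phi_\sigma=T_0*\eta_\sigma$ therefore satisfies (25a). It satisfies (25b) because $\hat\eta$ is nonnegative and rapidly decreasing.

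*Testing the allocation.* Let $\nu_2$ be the restriction of $\nu$ to $\mathcal B_2$. If $|\nu_2|<1/2$, every $x\in\mathcal B_{1/2}$ assigns at least half of its mass to levels at distance at least $3/2$. In that case $\mathcal E_0\ge c$, and we are done.

Assume that $|\nu_2|\ge1/2$. Keeping only the diagonal terms and applying the Cauchy–Schwarz inequality gives
$$I:=\iint\eta_\sigma(y-y')\,\nu_2(dy)\nu_2(dy')=\int\hat\eta_\sigma|\hat\nu_2|^2\ge\frac{\eta(0)}{4n\sigma^d}.\tag{26}$$
The function $\phi=\phi_\sigma*\nu_2$ is supported in $\mathcal B_6$. By (25b) and Plancherel's theorem,
$$\|\phi\|_2^2+\|\phi\|_2\|\nabla\phi\|_2\le C\sigma^{-d-2}I.\tag{27}$$
Write $q=|x-y|^2-1$, and define
$$\Gamma=\iint\phi(x)\big(\mathbb 1_{\{q<0\}}-u(x,y)\big)dx\,\nu(dy)=\int_{\mathcal B_8}(\phi*\mathbb 1_{\mathcal B_1})\,d\nu-\int\phi.$$
Since $\eta\ge0$ and $\nu(\mathcal B_8)\le M$, (25a) yields
$$\Gamma\ge I-C\sigma^{-(d+1)/2}.\tag{28}$$
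On the other hand, for every $t>0$, (11) gives
$$t\Gamma\le\mathcal E_0+\iint\big|\mathbb 1_{\{q<0\}}-u\big|\,\big(t|\phi(x)|-|q|\big)_+dx\,\nu(dy).\tag{29}$$

We bound the last integral in two parts. If $|x-y|\notin[1/2,2]$, then $|q|\ge3/4$, so $(t|\phi|-|q|)_+\le t^2\phi^2/3$. Also, $\int|\mathbb 1_{\{q<0\}}-u|\,d\nu\le M+1$ for $x\in\mathcal B_6$. These pairs contribute at most $Ct^2\|\phi\|_2^2$.

The remaining pairs have $y\in\mathcal B_8$. Consider a ray from $y$, parametrized by the distance $R\in[1/2,2]$. Since $|q|\ge|R-1|$,
$$\int_{1/2}^2\big(t|\phi|-|q|\big)_+R^{d-1}dR\le Ct^2\max_R\phi^2\le Ct^2\int_{1/2}^2\big(\phi^2+|\phi||\nabla\phi|\big)R^{d-1}dR.$$
Integrate over directions and over $y$, and apply the Cauchy–Schwarz inequality. Combining the result with (27)–(29) gives
$$\mathcal E_0\ge t\big(I-C\sigma^{-(d+1)/2}\big)-Ct^2\sigma^{-d-2}I.$$
Choose $\sigma=c_1n^{-2/(d-1)}$ with $c_1$ small. By (26), the parenthesis is then at least $I/2$. Choosing $t=c_2\sigma^{d+2}$ with $c_2$ small gives
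$$\mathcal E_0\ge c\,\sigma^{d+2}I\ge c\,\sigma^2/n\ge c\,n^{-(d+3)/(d-1)},$$
which completes the proof.

## Appendix F: Proof of Theorem 4

We may assume that the levels lie in $\mathcal X$ and that $D\le D_0+\rho^2$. Lemma 1(b) gives an allocation with at most $\kappa\rho^{-d}$ atoms and $J\le\rho^{-2}D+C\rho^2\le C$. Since $g\ge d/12$, it also satisfies $|\nu|\le C\rho^{-d}$.

Let $R(x)=r(\rho x)$. On $\Omega$, this function lies between two positive constants and is $C\rho$-Lipschitz. Hence every level $y$ satisfies
$$\int_\Omega\big(R(x)^2-|x-y|^2\big)_+dx\le G_0\big(R(y)^2+C\rho\big)\le g(y)+C\rho.$$
We have $\rho^d\int_\Omega R^2=A$. The first expression in (11), together with Theorem 1, therefore gives
$$\mathcal E:=\rho^d\int\!\!\int_\Omega\ell\big(u,|x-y|^2-R(x)^2\big)dx\,\nu(dy)\le J-A+C\rho\le\frac{D-D_0}{\rho^2}+C\rho.\tag{30}$$

Let $L=8\max R$, and choose $z$ uniformly among the points with $z+\mathcal B_L\subset\Omega$. For large $\epsilon$, these points have volume at least $\rho^{-d}/2$. By Markov's inequality, some $z$ has all three of the following properties:

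- The ball $z+\mathcal B_L$ has $\nu$-mass at most $C$.
- It contains at most $C\kappa$ atoms of $\nu$.
- The double integral in (30), restricted to $x\in z+\mathcal B_L$ and without the factor $\rho^d$, is at most $C\mathcal E$.

On the ball $z+\mathcal B_{6R(z)}$, replace $R(x)$ by $R(z)$. This changes the integral by at most $C\rho$, because $\int u\,d\nu=1$, the local mass is bounded, and
$$|\ell(u,q)-\ell(u,q')|\le|q-q'|\big(u+\mathbb 1_{\{\min(q,q')<0\}}\big).$$
Translate $z$ to the origin and divide all lengths by $R(z)$, which changes the integral by a bounded factor. Lemma 3 now gives
$$C(\mathcal E+\rho)\ge c\,\kappa^{-(d+3)/(d-1)}.$$
Substituting this into (30) completes the proof.
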